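\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\be}{\mathbf e}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}

\title{Level shifts and the convergence of perturbation theory:\\ a sharp threshold at weight one half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical convergence criteria for the Rayleigh--Schr\"odinger series of a self-adjoint operator $M=D+\Delta$ require $\Delta$ to be small. We show that, after a level shift, smallness can be replaced by a condition on the eigenvectors. Suppose that $M$ and $D$ are bounded below, that $M\le\theta D+c$ with $\theta<2$, and that the lowest $m$ eigenvectors of $M$ lie in the form domain of $D$. If their span has weight $p>1/2$ on the span of $m$ eigenvectors of $D$, then the series converges to the exact result once all other levels of $D$ are raised by a large enough constant. For bounded $\Delta$, any shift above $2\|\Delta\|/(2p-1)$ works. The threshold $1/2$ is sharp, and this shift is optimal within a factor of two. For perturbations of relative bound zero, an imaginary shift and an explicit reweighting of the terms reach every simple eigenvalue whose eigenvector has weight above $1/2$, wherever it lies in the spectrum. Finally, under the first set of hypotheses, shifted iterative perturbation theory leads from a ground state of $D$ to a simple ground state of $M$ whenever the two are not orthogonal. We apply these results to M{\o}ller--Plesset theory, polynomial oscillators and spatially cut-off $P(\varphi)_2$ field theory.
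\end{abstract}

\section{Introduction}

Can a divergent perturbation expansion be repaired by choosing another unperturbed operator? An eigenvalue problem $M\bz=\lambda\bz$ does not come with a partition $M=D+\Delta$, and any diagonal $D$ is equally easy to invert. Kenmoe, Kriemann, Smerlak and Zadorin \cite{KKSZ} raise this possibility at the end of their paper on iterative perturbation theory (IPT), a fixed-point form of the Rayleigh--Schr\"odinger (RS) expansion. They prove that IPT converges when $\|G\|\|\Delta\|<3-2\sqrt2$, where $G$ is the matrix of inverse gaps of $D$, and they single out larger perturbations as the main open direction. In this paper we show that the simplest change of partition, a constant shift of the unperturbed levels outside the model space, removes the need for a small perturbation in both methods. Convergence is then governed by the \emph{weight} $p$ of the exact eigenvector on the unperturbed one, that is, by their squared overlap.

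The standard guarantee for the RS series is Kato's condition that $\|\Delta\|$ be less than half the unperturbed gap \cite{Kato}. Outside this regime divergence is common. The M{\o}ller--Plesset series can diverge for systems that are well described by a single determinant, such as the neon atom \cite{Olsen,Stillinger}. Expansions of effective Hamiltonians are spoiled by intruder states \cite{SW}. For anharmonic oscillators and boson fields the radius of convergence is zero \cite{BW,Jaffe}. Recent refinement schemes based on matrix products, such as \cite{Terao}, likewise start from accurate eigenvectors.

Many remedies have been proposed; see \cite{MBL,SS} for surveys. They include rescaling $D$ \cite{Feenberg,SWH} and shifting its levels by a real \cite{RA} or imaginary \cite{FM} constant. Their effect at high order has mostly been studied on few-level models and numerically. Hose and Taylor \cite{HT} argued that a weight above one half characterizes the states accessible to iterative perturbation methods. Halliday and Suranyi \cite{HS} obtained a convergent expansion for the quartic oscillator by taking for $D$ the square of a harmonic oscillator. For that model, Borel summation \cite{GGS} and order-dependent partitions \cite{GKS} are also known to work. Smerlak \cite{Smerlak} observed numerically that a relaxed form of IPT converges for several oscillators at strong coupling. We use the shifts, the number $1/2$ and the idea of a dominating $D$ from this literature. We are not aware of an earlier general theorem that guarantees convergence from the weight, with no restriction on the size of the perturbation.

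We prove three such theorems. First, let $M$ and $D$ be bounded below, with $M\le\theta D+c$ for some $\theta<2$, and let the lowest $m$ eigenvectors of $M$ lie in the form domain of $D$. If they have weight $p>1/2$ on the model space, then the RS series converges for every real shift above an explicit bound (Theorem~\ref{thm:real}). The partition is the same at all orders and no resummation is involved. For $p\le1/2$ there are $2\times2$ matrices for which no diagonal partition works (Proposition~\ref{prop:sharp}). Second, let $\Delta$ have relative bound zero. Then an imaginary shift, followed by an explicit reweighting of the terms, gives any simple eigenpair of weight above $1/2$, including interior and embedded ones (Theorem~\ref{thm:imag}). Third, IPT has no threshold for the ground state. Under the operator hypotheses of the first result, the shifted iteration leads from a ground state of $D$ to a simple ground state of $M$ for every $p>0$ (Theorem~\ref{thm:ipt}). None of the three statements requires a spectral gap; gaps enter only in the rates.

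We begin with notations (Section~\ref{sec:def}) and a lemma that confines an eigenspace to a cone (Section~\ref{sec:cone}). We then prove the two results on series and show their sharpness on a two-dimensional example (Section~\ref{sec:conv}). The iteration is treated in Section~\ref{sec:ipt}, and matrices, molecules, oscillators and fields in Section~\ref{sec:appl}. Two auxiliary lemmas are proved in the appendix.

\section{Definitions and notations}\label{sec:def}

We work in a complex Hilbert space $\cH$ of finite or infinite dimension, with a scalar product linear in its second argument. The operators $M$ and $D$ are self-adjoint and $\Delta=M-D$. We write $M[\bu,\bv]$ for the form of $M$ and put $M[\bv]=M[\bv,\bv]$. Inequalities between unbounded operators are meant as inequalities of forms. For sectorial forms and holomorphic families we follow \cite[Chapters VI and VII]{Kato}. A reader interested only in matrices may ignore all mention of domains. As in \cite{KKSZ}, superscripts $[\ell]$ label the terms of a series and superscripts $(k)$ label iterates.

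The \emph{model space} is spanned by $m<\infty$ orthonormal eigenvectors of $D$ that lie in the domain of $M$. Its orthogonal projection is $P$, and $Q=I-P$. When $m=1$, we denote the spanning unit vector by $\be$. The \emph{target space} is spanned by $m$ orthonormal eigenvectors of $M$, and its orthogonal projection is $\Pi$.

\begin{definition}
The \emph{weight} of the target space is $p=\min\{\|P\bv\|^2:\bv\in\ran\Pi,\ \|\bv\|=1\}$. We set $q=2p-1$.
\end{definition}

The weight is the squared cosine of the largest principal angle between the two spaces, so it is symmetric in $P$ and $\Pi$. Writing $\bv_-=\Pi\bv$ and $\bv_+=\bv-\bv_-$, we have
\begin{equation}\label{eq:angles}
\|P\bv_-\|^2\ge p\|\bv_-\|^2,\qquad \|P\bv_+\|^2\le(1-p)\|\bv_+\|^2 .
\end{equation}
If $p>0$, there is a unique map $Z_\star\colon\ran P\to\ran\Pi$ with $PZ_\star=I$. The eigenvalues of the $m\times m$ matrix $\Lambda_\star=PMZ_\star$ are the target eigenvalues. For $m=1$ we write $\bz_\star=Z_\star\be$. This is the eigenvector normalized by $\langle\be,\bz_\star\rangle=1$, and $p=\|\bz_\star\|^{-2}$.

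\begin{definition}
The partition $M=D+\Delta$ is \emph{admissible} if $M$ and $D$ are bounded below, the form domain $\cF$ of $D$ is contained in that of $M$, and
\begin{equation}\label{eq:adm}
\Delta\le aM+b\quad\text{on }\cF,\qquad\text{for some }0\le a<1/2\text{ and }b\in\mathbb R .
\end{equation}
Equivalently, $M\le\theta(D+b)$ with $\theta=1/(1-a)\in[1,2)$.
\end{definition}

We give $\cF$ the form norm $\|\cdot\|_\cF$ of $D$, for which the form of $M$ is then continuous. If $D$ is bounded below, every bounded $\Delta$ is admissible, with $a=0$ and $b=\|\Delta\|$. Note that \eqref{eq:adm} is one-sided: $D$ may be of much higher order than $M$.

A \emph{level shift} $\nu\in\mathbb C$ replaces the partition by $M=(D+\nu Q)+(\Delta-\nu Q)$. The corresponding family is
\begin{equation}\label{eq:family}
M(\eps)=D+\nu Q+\eps(\Delta-\nu Q)=M+(1-\eps)(\nu Q-\Delta).
\end{equation}
Suppose that the model space is the spectral subspace of an isolated part of the spectrum of $M(0)$; this will follow from our hypotheses. For small $\eps$ it then continues to an invariant subspace $\ran Z(\eps)$, where
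\[
M(\eps)Z(\eps)=Z(\eps)\Lambda(\eps),\qquad PZ(\eps)=I .
\]

\begin{definition}
The \emph{RS series with shift $\nu$} are the Taylor series $Z(\eps)=\sum_\ell\eps^\ell Z^{[\ell]}$ and $\Lambda(\eps)=\sum_\ell\eps^\ell\Lambda^{[\ell]}$. For $m=1$ we put $\bz^{[\ell]}=Z^{[\ell]}\be$.
\end{definition}

For $m>1$ these are Bloch's series for the wave operator and the effective Hamiltonian. The terms follow from $Z^{[0]}=P$ and
\[
(D+\nu)Z^{[\ell]}-Z^{[\ell]}D=\sum_{s=1}^{\ell-1}Z^{[s]}P\Delta Z^{[\ell-1-s]}-Q(\Delta-\nu)Z^{[\ell-1]},
\]
so each order needs one new product with $\Delta$, exactly as without the shift. Projecting the eigenvalue equation on the model space gives
\begin{equation}\label{eq:Lambda}
\Lambda(\eps)=(1-\eps)D|_{\ran P}+\eps\,(MP)^*Z(\eps).
\end{equation}
Hence $\sum_\ell Z^{[\ell]}=Z_\star$ implies $\sum_\ell\Lambda^{[\ell]}=\Lambda_\star$.

\section{Eigenspaces inside a cone}\label{sec:cone}

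To prove convergence we must keep the model eigenvalues apart from the rest of the spectrum for complex $\eps$, where $M(\eps)$ is not self-adjoint. We use the reflection
\[
J=I-2\Pi,\qquad \langle J\bv,\bv\rangle=\|\bv_+\|^2-\|\bv_-\|^2 .
\]
Call a subspace \emph{negative} if $\langle J\bv,\bv\rangle<0$ for all its nonzero vectors. The model space is negative exactly when $p>1/2$. For every Hermitian form $h$ we have
\begin{equation}\label{eq:reJ}
\re h[J\bv,\bv]=h[\bv_+]-h[\bv_-].
\end{equation}

The next lemma is an operator version of the inertia theorem \cite{OS}, and arguments of this kind are familiar from subspace perturbation theory \cite{DK,Tretter}. What matters here is that $J$ is built from the \emph{exact} eigenspace. It therefore commutes with $M$, however large the perturbation is.

\begin{lemma}\label{lem:cone}
Let $p>1/2$. Let $T$ be an m-sectorial operator whose form domain contains $\ran\Pi$, and suppose that on this domain
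\begin{equation}\label{eq:Jpos}
\re T[J\bv,\bv]\ge\delta\|\bv\|^2\qquad\text{for some }\delta>0 .
\end{equation}
Then $T$ has no spectrum on the imaginary axis. Its spectral subspace $V$ for the left half-plane is its only negative invariant subspace of dimension $m$. Moreover, $V=\ran Z$ for a unique $Z\colon\ran P\to\cH$ with $PZ=I$, and $\|Z\|\le2/q$. If $T$ ranges over a holomorphic family of type (B) whose members satisfy \eqref{eq:Jpos}, then $Z$ is holomorphic.
\end{lemma}

\begin{proof}
Since $\langle J\bv,\bv\rangle$ is real, \eqref{eq:Jpos} gives $\|(T-iy)\bv\|\ge\delta\|\bv\|$ for real $y$. Substituting $J\bv$ for $\bv$ shows that $T^*$ satisfies \eqref{eq:Jpos} as well. Hence $T-iy$ is invertible. By sectoriality the spectrum in the left half-plane is compact, so its Riesz projection splits $\cH$ into invariant subspaces $V$ and $V'$.

For $0\ne\bv\in V$, the vector $\bv(s)=e^{sT}\bv$ tends to zero as $s\to\infty$, while
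\[
\frac{d}{ds}\langle J\bv(s),\bv(s)\rangle=2\re\langle J\bv(s),T\bv(s)\rangle>0 .
\]
Thus $V$ is negative. In particular it meets $\ker\Pi$ trivially, and $\dim V\le m$. On $V'$ the holomorphic semigroup $e^{-sT}$ tends to zero, and the same computation gives $\langle J\bv,\bv\rangle\ge0$. So $V'$ meets $\ran\Pi$ trivially, and $\dim V\ge m$.

If $T\bv=\kappa\bv$ with $\langle J\bv,\bv\rangle<0$, then $\re\kappa<0$ by \eqref{eq:Jpos}. Every finite-dimensional negative invariant subspace therefore lies in $V$, which proves uniqueness.

For $\bv\in V$, \eqref{eq:angles} and $\|\bv_+\|\le\|\bv_-\|$ give
\[
\|P\bv\|\ge\bigl(\sqrt p-\sqrt{1-p}\bigr)\|\bv_-\|\ge\frac q{\sqrt2}\cdot\frac{\|\bv\|}{\sqrt2}.
\]
Hence $P\colon V\to\ran P$ has an inverse $Z$ of norm at most $2/q$. Finally, a family of type (B) is locally uniformly sectorial, so the Riesz projection is locally given by a fixed contour. Then $V$ has a local holomorphic basis $X$, and $Z=X(PX)^{-1}$.
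\end{proof}

Invariant subspaces do not change when $T$ is multiplied by a nonzero scalar or shifted by a constant. By the uniqueness statement, any two applications of the lemma to such transforms of $M(\eps)$ produce the same $Z(\eps)$. At $\eps=0$ they produce the model space, which is negative and invariant.

\section{Convergence and divergence}\label{sec:conv}

\subsection{A sufficient condition for convergence}

We first take as target the lowest $m$ eigenvalues of $M$. They need not be separated from the rest of the spectrum.

\begin{theorem}\label{thm:real}
Let $M=D+\Delta$ be admissible. Suppose that the spectral projection $\Pi$ of $M$ for $(-\infty,\sigma]$ has rank $m$, that its range lies in $\cF$, and that its weight is $p>1/2$. Let $K$ be the larger of $a\sigma+b$ and $\max\{|\Delta[\bv]|:\bv\in\ran\Pi,\ \|\bv\|=1\}$. Then for every real shift
\begin{equation}\label{eq:shift}
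\mu>\frac{2K}{2p-1}
\end{equation}
the RS series converge in norm at $\eps=1$, and
\[
\sum_{\ell\ge0}Z^{[\ell]}=Z_\star,\qquad\sum_{\ell\ge0}\Lambda^{[\ell]}=\Lambda_\star .
\]
If, in addition, $M$ has form domain $\cF$ and the target eigenvalues are separated from the rest of its spectrum, the convergence is geometric.
\end{theorem}

\begin{proof}
We show that $Z(\eps)$ is holomorphic and bounded on a domain that contains the unit disk and has an opening angle larger than $\pi$ at $\eps=1$.

\emph{Step 1: the basic inequality.} Fix $\zeta_0\in(a,1/2)$ and define on $\cF$ the Hermitian form
\[
N=\zeta_0(M-\sigma)-\Delta+\mu\bigl(Q-\tfrac12\bigr).
\]
In the variable $\zeta=1/(1-\eps)$, equation \eqref{eq:family} reads
\begin{equation}\label{eq:Nzeta}
\zeta\bigl(M(\eps)-\sigma\bigr)-\tfrac\mu2=N+(\zeta-\zeta_0)(M-\sigma)=:N_\zeta .
\end{equation}
The form $M-\sigma$ is nonnegative on $\ker\Pi$ and nonpositive on $\ran\Pi$, and it has no cross terms between the two. Hence $(M-\sigma)[J\bv,\bv]$ is real and nonnegative. Put $\delta_0=\mu q/2-K$, which is positive by \eqref{eq:shift}. From $\Delta\le a(M-\sigma)+K$, the definition of $K$ and \eqref{eq:angles} we get
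\[
N[\bv_+]\ge\delta_0\|\bv_+\|^2,\qquad N[\bv_-]\le-\delta_0\|\bv_-\|^2 .
\]
Up to a bounded term, $N$ equals $D-(1-\zeta_0)M$. Since $(1-\zeta_0)\theta<1$, there are $c_1,c_2>0$ with
\begin{equation}\label{eq:garding}
N[\bv]\ge c_1\|\bv\|_\cF^2-c_2\|\bv\|^2 .
\end{equation}
On $\ker\Pi$ we take a convex combination of the two lower bounds, and on the finite-dimensional space $\ran\Pi$ we use the equivalence of norms. With \eqref{eq:reJ}, this gives a $\delta>0$ such that
\begin{equation}\label{eq:coercive}
\pm N[\bv_\pm]\ge2\delta\|\bv_\pm\|_\cF^2,\qquad \re N[J\bv,\bv]\ge\delta\|\bv\|_\cF^2 .
\end{equation}

\emph{Step 2: analytic continuation.} Both $J$ and $N$ are continuous on $\cF$. Hence there is $\beta\in(0,\pi/2)$ such that $\re\bigl(e^{-i\varphi}N[J\bv,\bv]\bigr)\ge\frac\delta2\|\bv\|_\cF^2$ for $\varphi=\pm\beta$. Let $\zeta$ lie in the half-plane $\re\bigl(e^{-i\varphi}(\zeta-\zeta_0)\bigr)>0$. The form $e^{-i\varphi}N_\zeta$ is then closed and sectorial on $\cF$, by \eqref{eq:garding} and because $M$ is bounded below. It satisfies \eqref{eq:Jpos}, since the second term of \eqref{eq:Nzeta} contributes a nonnegative amount. Lemma~\ref{lem:cone} now shows that $Z$ is holomorphic, with $\|Z\|\le2/q$, on the union of the two half-planes,
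\[
\Sigma=\{\zeta:\ |\arg(\zeta-\zeta_0)|<\pi/2+\beta\}.
\]
At $\zeta=1$, that is at $\eps=0$, the lemma identifies the model space with an isolated spectral subspace. So the Taylor series of this function $Z$ is the RS series.

The closed unit disk without the point $\eps=1$ corresponds to $\re\zeta\ge1/2$, which lies in $\Sigma$. Near $\eps=1$ we have $\arg(\zeta-\zeta_0)=-\arg(1-\eps)+o(1)$. By compactness, there is $\rho>1$ such that $Z$ is holomorphic and bounded on
\[
\{\eps\ne1:\ |\eps|<\rho,\ |\arg(1-\eps)|<\pi/2+\beta/2\}.
\]

\emph{Step 3: the limit at $\eps=1$.} Let $\zeta\to+\infty$ along the real axis, where $N_\zeta$ is self-adjoint. Let $\bv=\bv(\zeta)$ be a unit eigenvector of $N_\zeta$ with negative eigenvalue. Then $N_\zeta[\bv_+,\bv]\le0$, and \eqref{eq:coercive} yields
\begin{equation}\label{eq:limit}
2\delta\|\bv_+\|_\cF^2+(\zeta-\zeta_0)(M-\sigma)[\bv_+]\le|N[\bv_+,\bv_-]|\le C\|\bv_+\|_\cF
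\end{equation}
with $C$ independent of $\zeta$. So $\bv_+$ stays bounded in $\cF$ and $(M-\sigma)[\bv_+]\to0$. By weak lower semicontinuity, every weak limit point $\bu\in\ker\Pi$ of $\bv_+$ satisfies $(M-\sigma)[\bu]=0$. Since $\ker\Pi$ is the spectral subspace for $(\sigma,\infty)$, this forces $\bu=0$. Thus $\bv_+\to0$ weakly in $\cF$. As $\bv_-$ stays in a bounded subset of a finite-dimensional space, $N[\bv_+,\bv_-]\to0$, and \eqref{eq:limit} gives $\bv_+\to0$ in norm.

Apply this to an orthonormal eigenbasis of $\ran Z$. The orthogonal projection on $\ran Z$ then tends to $\Pi$, and so $Z(\eps)\to Z_\star$ as $\eps\uparrow1$. Lemma~\ref{lem:transfer} and \eqref{eq:Lambda} give the two sums.

\emph{Step 4: geometric convergence.} Under the additional hypotheses, let $\sigma'$ be the midpoint of the gap. Then $(M-\sigma')[J\bv,\bv]=|M-\sigma'|[\bv]$ is equivalent to $\|\bv\|_\cF^2$. Lemma~\ref{lem:cone} therefore applies to $M(\eps)-\sigma'$ in a full neighborhood of $\eps=1$, and the radius of convergence exceeds one.
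\end{proof}

For bounded perturbations the rate is explicit. It depends neither on the dimension nor on the size of $D$.

\begin{corollary}\label{cor:rate}
In Theorem~\ref{thm:real}, let $\Delta$ be bounded, and let $K>0$ now denote any upper bound for $\|\Delta\|$. Then every shift $\mu>2K/q$ gives convergence. If a gap $\gamma>0$ separates the target eigenvalues from the rest of the spectrum of $M$, and $\mu=4K/q$, then
\[
\|Z^{[\ell]}\|\le\frac2q\Bigl(1+\frac{q^2\gamma}{18K}\Bigr)^{-\ell}.
\]
\end{corollary}

\begin{proof}
The first claim is the case $a=0$, $b=K$. For the second, let $\sigma'$ be the midpoint of the gap, $\chi=1-\eps$ and $B=\mu(Q-\frac12)-\Delta$. Up to a constant, $M(\eps)$ equals $M-\sigma'+\chi B$. For unit vectors, \eqref{eq:angles} and \eqref{eq:reJ} give $\re\langle J\bv,B\bv\rangle\ge K$, while $\|B\|\le3K/q$. Hence $|\arg\langle J\bv,B\bv\rangle|\le\pi/2-\beta$, where now $\sin\beta=q/3$.

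For $|\varphi|<\pi/2$ the operator $T=e^{-i\varphi}(M-\sigma'+\chi B)$ is m-sectorial, and
\[
\re T[J\bv,\bv]\ge\tfrac\gamma2\cos\varphi+\re\bigl(e^{-i\varphi}\chi\langle J\bv,B\bv\rangle\bigr).
\]
So \eqref{eq:Jpos} holds if $|\arg\chi-\varphi|<\beta$, and also if $\varphi=0$ and $|\chi|<q\gamma/(6K)$. A point $\chi$ not covered by these cases has $|\arg\chi|\ge\pi/2+\beta$ and $|\chi|\ge q\gamma/(6K)$, so that $\re\chi\le-q^2\gamma/(18K)$. Therefore $Z$ is holomorphic and bounded by $2/q$ for $\re\eps<1+q^2\gamma/(18K)$. Cauchy's estimate finishes the proof.
\end{proof}

\subsection{Interior eigenvalues}

The previous proof used the fact that the target lies below the rest of the spectrum. An imaginary shift makes this ordering unnecessary. In return we obtain analyticity only in a narrow sector at $\eps=1$, and the terms of the series have to be reweighted. For $0<\alpha<1$, let $w_{k\ell}$ be the sum of the coefficients of $t^0,\dots,t^k$ in
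\[
\bigl(1-(1-t)^\alpha\bigr)^\ell .
\]
These numbers lie in $[0,1]$, vanish for $\ell>k$, and depend on the problem only through $\alpha$.

\begin{theorem}\label{thm:imag}
Let $D$ be self-adjoint, let $\Delta$ be symmetric with $D$-bound zero, and let $m=1$. Let $\lambda$ be a simple eigenvalue of $M$, not necessarily isolated, whose eigenvector has weight at least $p>1/2$. Put $q=2p-1$ and $\alpha=q/4$. Then for all sufficiently large $\mu>0$, the RS terms with shift $i\mu$ satisfy
\begin{equation}\label{eq:resum}
\lim_{k\to\infty}\sum_{\ell=0}^kw_{k\ell}\,\bz^{[\ell]}=\bz_\star .
\end{equation}
If $\Delta$ is bounded, every positive $\mu\ge12\|\Delta\|/q$ is large enough.
\end{theorem}

\begin{proof}
Let $\chi=1-\eps$ and $\varphi=\arg\chi$, with $0<|\chi|<2$ and $|\varphi|<q/2$. Put $L=(M-\lambda)/(i\mu\chi)$. A vector $\bz$ with $\langle\be,\bz\rangle=1$ is an eigenvector of $M(\eps)$ with eigenvalue $\lambda+i\mu\chi(1-\eta)$ if and only if
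\begin{equation}\label{eq:secular}
\Bigl(\eta+L-\frac{\Delta}{i\mu}\Bigr)\bz=\be .
\end{equation}
We look for $\eta$ in the region $\Omega=\{\re(e^{i\varphi}\eta)\ge1/2,\ |\eta|\le2/q\}$. Since $e^{i\varphi}L$ is skew-adjoint, $R=(\eta+L)^{-1}$ has norm at most $2$ there.

We first drop $\Delta$ and consider $F_0(\eta)=1-\langle\be,R\be\rangle$. On the straight part of $\partial\Omega$ we have $R=e^{i\varphi}(I+U)$, where $U$ is a unitary function of $M$, namely a Cayley transform. The spectral measure of $M$ in $\be$ has an atom of mass at least $p$, so $|\langle\be,U\be\rangle|\ge p-(1-p)=q$. Hence $|F_0|\ge q-|\varphi|\ge q/2$. On the circular part, separating the same atom gives
\[
|\langle\be,R\be\rangle|\le q/2+2(1-p)=1-q/2 .
\]
Thus $|F_0|\ge q/2$ on all of $\partial\Omega$. These bounds remain true when $L$ is replaced by $\tau L$ with $0\le\tau\le1$. For $\tau=0$ the function is $1-1/\eta$, so $F_0$ has exactly one zero in $\Omega$.

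Next we restore $\Delta$. The number $\kappa=\|\Delta(M-\lambda+i\mu)^{-1}\|$ tends to zero as $\mu\to\infty$, because $\Delta$ also has $M$-bound zero. From $LR=I-\eta R$ we get
\begin{equation}\label{eq:MR}
\|(M-\lambda+i\mu)R\|=\mu\|(\chi L+I)R\|\le12\mu/q .
\end{equation}
Hence $\|\Delta R\|/\mu\le q/6$ as soon as $\kappa\le q^2/72$. For bounded $\Delta$ the same inequality follows directly from $\mu\ge12\|\Delta\|/q$. The operator in \eqref{eq:secular} then has the inverse
\[
\widetilde R=R\Bigl(I-\frac{\Delta R}{i\mu}\Bigr)^{-1},\qquad\|\widetilde R-R\|\le\frac{2q}5 .
\]
By Rouch\'e's theorem, $1-\langle\be,\widetilde R\be\rangle$ has exactly one zero $\eta(\chi)$ in $\Omega$. This zero is simple and interior, so it is holomorphic in $\chi$. The corresponding eigenvector $\bz=\widetilde R\be$ is holomorphic too, and $\|\bz\|\le3$. At $\chi=1$ the operator in \eqref{eq:secular} is a function of $D$, so $\bz=\be$. Since $\be$ belongs to a simple isolated eigenvalue of $D+i\mu Q$, the Taylor series of $\bz$ at $\eps=0$ is the RS series.

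Now let $\chi\downarrow0$ along a sequence on which $\eta(\chi)$ has a limit $\eta_0$. By the spectral theorem and \eqref{eq:MR}, both $R\to\Pi/\eta_0$ and $(M-\lambda+i\mu)R\to i\mu\Pi/\eta_0$ strongly. Hence $\Delta R$ converges strongly, and so does the Neumann series in $\widetilde R$. It follows that $\bz$ converges in norm to a vector of $\ran\Pi$, which is $\bz_\star$ by normalization. The limit does not depend on the sequence, so $\bz\to\bz_\star$ as $\chi\downarrow0$.

Finally, substitute $\chi=(1-t)^\alpha$. For $|t|<2$ and $|\arg(1-t)|<2$ we have $|\chi|<2$ and $|\arg\chi|<q/2$. Since $2>\pi/2$, Lemma~\ref{lem:transfer} applies in the variable $t$. The $k$-th partial sum of the Taylor series at $t=1$ is the sum in \eqref{eq:resum}.
\end{proof}

\subsection{An explicit $2\times2$ example}

Let $\be=(1,0)^T$ and
\begin{equation}\label{eq:two}
M=\begin{pmatrix}0&g\\g&h\end{pmatrix},\qquad g,h\in\mathbb R,\quad g\ne0 .
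\end{equation}
The gap is $\gamma=\sqrt{h^2+4g^2}$ and the ground state has weight $p=\frac12(1+h/\gamma)$. Every value in $(0,1)$ occurs.

\begin{proposition}\label{prop:sharp}
If $p\le1/2$ in \eqref{eq:two}, there is no diagonal unperturbed matrix, real or complex, for which the RS series issued from $\be$ converges to the lowest eigenvalue. If $p>1/2$ and $D=\frac h2I$, the series diverges for every shift $0<\mu<\|\Delta\|/(2p-1)$.
\end{proposition}

\begin{proof}
Let $\nu\ne0$ be the second diagonal entry of the unperturbed matrix minus the first. The eigenvalue issued from $\be$ is
\[
\tfrac12\Bigl(\operatorname{tr}M(\eps)-\nu\sqrt{1-\eps u_+}\sqrt{1-\eps u_-}\Bigr),\qquad u_\pm=1-\frac{h\pm2ig}{\nu},
\]
with principal square roots. Since $u_+\ne u_-$, the branch points cannot cancel, and convergence at $\eps=1$ requires $|u_\pm|\le1$. In that case $\re\bigl((h\pm2ig)/\nu\bigr)>0$, and hence $\re(h/\nu)>0$. By Abel's theorem the sum is $(h-s)/2$, where $s=\pm\gamma$ and $\re(s/\nu)>0$. So $h\ne0$, and $s$ has the sign of $h$. The sum is therefore the lowest eigenvalue only if $h>0$.

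For the second claim we have $\nu=\mu$, $\|\Delta\|=\gamma/2$ and $|u_\pm|^2=1-2h/\mu+\gamma^2/\mu^2$. This exceeds one when $\mu<\gamma^2/(2h)=\|\Delta\|/(2p-1)$.
\end{proof}

Thus the threshold $1/2$ in Theorem~\ref{thm:real} cannot be lowered, and the bound \eqref{eq:shift} can be improved by at most a factor of two. The case $h=1$ is the example of \cite{KKSZ}, whose unshifted series diverges for $|g|>1/2$. Its weight exceeds $1/2$ for all real $g$, so a shift restores convergence at every real coupling.

\section{Iteration at small weight}\label{sec:ipt}

We now take $m=1$ and let $\be$ be a ground state of $D$, normalized so that $D\ge0$ and $D\be=0$. Applied to the partition with shift $\mu>0$, the iteration of \cite{KKSZ} becomes
\begin{equation}\label{eq:ipt}
\bz^{(0)}=\be,\qquad \bz^{(k+1)}=\bz^{(k)}-(D+\mu)^{-1}\Bigl(M-\langle M\be,\bz^{(k)}\rangle\Bigr)\bz^{(k)} .
\end{equation}
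It preserves the normalization $\langle\be,\bz^{(k)}\rangle=1$. For an admissible partition it is well defined in $\cF$, since $M$ maps $\cF$ to its dual and $(D+\mu)^{-1}$ maps the dual back to $\cF$.

\begin{theorem}\label{thm:ipt}
Let $M=D+\Delta$ be admissible, with $D\ge0$ and $D\be=0$. Suppose that the bottom $\lambda$ of the spectrum of $M$ is a simple eigenvalue, with eigenvector in $\cF$ and weight $p>0$. Then for all sufficiently large $\mu$ the iterates \eqref{eq:ipt} converge to $\bz_\star$ in $\cF$.

If $\|\Delta\|\le K$ with $K>0$, every $\mu\ge80K/p^2$ is large enough. If, in that case, $M$ has a gap $\gamma$ above $\lambda$, then
\[
\|\bz^{(k)}-\bz_\star\|\le5p^{-3/2}\Bigl(1-\frac{\gamma}{2\gamma+4\mu}\Bigr)^k .
\]
\end{theorem}

\begin{proof}
We compare \eqref{eq:ipt} with a power iteration and show that the nonlinear corrections are summable.

\emph{Step 1: a linear iteration.} Give $\cF$ the scalar product $(\bu,\bv)_\mu=\langle\bu,\bv\rangle+\mu^{-1}D[\bu,\bv]$, and note that $(\be,\bv)_\mu=\langle\be,\bv\rangle$. The operators
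\[
A=(D+\mu)^{-1}(M-\lambda),\qquad\Gamma=\mu(D+\mu)^{-1},\qquad S=I-A,\qquad W=\Gamma-S
\]
are self-adjoint for this product. We have $0\le\Gamma\le I$ and $\Gamma\be=\be$. For large $\mu$ we also have $0\le A\le\theta$, so that $\|S\|_\mu\le1$ and $w:=\|W\|_\mu\le2$. The kernel of $A$ is spanned by $\bz_\star$, and the projection of $\be$ on it has squared norm $p_\mu=\|\bz_\star\|_\mu^{-2}$. Define
\[
\delta=\sup_{k\ge0}\|WS^k\be\|_\mu,\qquad C=\frac{2\theta}{2-\theta},\qquad L=\frac{3C}{p_\mu},\qquad\delta'=\delta e^{wL}.
\]
As $\mu\to\infty$ we have $p_\mu\to p$, and $\delta\to0$ by Lemma~\ref{lem:delta}. We may therefore assume that
\begin{equation}\label{eq:small}
\delta'(1+L)\le p_\mu/4 .
\end{equation}

We need two estimates on $S$. Since $\Gamma\be=\be$, we have $(\be,A\bv)_\mu=(\be,W\bv)_\mu$ for all $\bv$. The spectral measure of $S$ in $\be$ thus gives the negative axis a mass of at most $(\be,A\be)_\mu\le\delta$. Hence
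\begin{equation}\label{eq:lower}
(\be,S^k\be)_\mu\ge p_\mu-\delta .
\end{equation}
Next, let $g\in[0,1]$ be such that $S$ has norm at most $1-g$ on the orthogonal complement of $\ker A$. The value $g=0$ is always allowed. Put $r=1-g/2$. For a spectral value $s\ne1$ of $S$,
\[
(1-s)\sum_k\Bigl(\frac{|s|}r\Bigr)^k\le\frac{2(1-s)}{1-|s|}\le C .
\]
So every finite sum $\sum_kc_kr^{-k}AS^k$ with $|c_k|=1$ has norm at most $C$. Choosing the phases $c_k$ suitably gives
\begin{equation}\label{eq:TV}
\sum_{k\ge0}r^{-k}|(\be,AS^k\bv)_\mu|\le C\|\bv\|_\mu .
\end{equation}

\emph{Step 2: the corrections are summable.} With $x_k=(\be,A\bz^{(k)})_\mu$, the iteration reads
\[
\bz^{(k+1)}=S\bz^{(k)}+x_k\Gamma\bz^{(k)}=(1+x_k)S\bz^{(k)}+x_kW\bz^{(k)} .
\]
As long as $x_k\ne-1$, set $f_0=1$, $f_{k+1}=f_k/(1+x_k)$, $\eta_k=x_k/(1+x_k)$ and $\by_k=f_k\bz^{(k)}$. Then $f_k=(\be,\by_k)_\mu$ and
\begin{equation}\label{eq:duhamel}
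\by_k=S^k\be+\sum_{j<k}\eta_jS^{k-1-j}W\by_j .
\end{equation}
We prove by induction on $k$ that $\by_k$ is defined and that $\sum_{j<k}r^{-j}|\eta_j|\le L$. The case $k=0$ is trivial. Assume the claim for $k$, and let $j\le k$. By \eqref{eq:duhamel},
\[
\|W\by_j\|_\mu\le\delta+w\sum_{i<j}|\eta_i|\,\|W\by_i\|_\mu ,
\]
and the discrete Gronwall inequality gives $\|W\by_j\|_\mu\le\delta'$. From \eqref{eq:duhamel}, \eqref{eq:lower} and \eqref{eq:small} we obtain
\[
|f_j|\ge p_\mu-\delta-L\delta'\ge\tfrac34p_\mu,\qquad|x_j|=\frac{|(\be,W\by_j)_\mu|}{|f_j|}\le\frac13 .
\]
Hence $\by_{k+1}$ is defined, and $|\eta_j|\le\frac32|x_j|\le2|(\be,A\by_j)_\mu|/p_\mu$. We insert \eqref{eq:duhamel} and apply \eqref{eq:TV} to each term. Since $r\ge1/2$ and $L\delta'\le1/4$,
\[
\sum_{j\le k}r^{-j}|\eta_j|\le\frac{2C}{p_\mu}\Bigl(1+\delta'\sum_{i<k}r^{-i-1}|\eta_i|\Bigr)\le\frac{2C}{p_\mu}\cdot\frac32=L .
\]
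This closes the induction.

\emph{Step 3: the limit.} The spectrum of $S$ lies in $(-1,1]$, so $S^k$ tends strongly to the projection on $\ker A$. By dominated convergence in \eqref{eq:duhamel}, $\by_k$ tends to a multiple of $\bz_\star$. Since $|f_k|\ge\frac34p_\mu$, it follows that $\bz^{(k)}=\by_k/f_k\to\bz_\star$.

To get a rate, let $\bu_k$ be the component of $\by_k$ orthogonal to $\ker A$. Then \eqref{eq:duhamel} gives $\|\bu_k\|_\mu\le r^k(1+2L\delta')\le\frac32r^k$, and so
\begin{equation}\label{eq:iptrate}
\|\bz^{(k)}-\bz_\star\|_\mu=\frac{\|\bu_k-(\be,\bu_k)_\mu\,\bz_\star\|_\mu}{|f_k|}\le4p_\mu^{-3/2}r^k .
\end{equation}

\emph{Step 4: bounded perturbations.} Let $\|\Delta\|\le K$ and $\mu\ge80K/p^2$. Then $|\lambda|\le K$ and $0\le A\le I$, so we may take $\theta=1$ and $C=2$. Since $(\bu,W\bv)_\mu=\mu^{-1}\langle\bu,(\Delta-\lambda)\bv\rangle$, we have $\delta\le w\le2K/\mu\le p^2/40$. Also $D[\bz_\star]\le2K\|\bz_\star\|^2$, whence $p_\mu\ge\frac{40}{41}p$ and $L\le6.15/p$. The left side of \eqref{eq:small} is then at most $0.21p$, and the right side is at least $0.24p$.

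Finally, for $\bv\in\cF$ orthogonal to $\bz_\star$ in $\cH$,
\[
(D+\mu)[\bv]\le(M-\lambda)[\bv]+2\mu\|\bv\|^2\le(1+2\mu/\gamma)\,(M-\lambda)[\bv].
\]
By the min-max principle we may take $g=\gamma/(\gamma+2\mu)$, and \eqref{eq:iptrate} gives the stated bound.
\end{proof}

Together with Proposition~\ref{prop:sharp}, this separates the two methods. For the matrices \eqref{eq:two} with $p\le1/2$, a shift makes IPT converge to the ground state, although no diagonal partition does so for the series.

\section{Applications}\label{sec:appl}

\subsection{Full spectrum}

One aim of \cite{KKSZ} is to compute all eigenvectors in parallel, with no orthogonalization between them. Theorem~\ref{thm:imag} allows this whenever each eigenvector has a dominant coordinate.

\begin{corollary}
Let $M=D+\Delta$ be a Hermitian $n\times n$ matrix with simple eigenvalues, where $D$ is real and diagonal. Suppose that every unit eigenvector of $M$ has a coordinate of squared modulus at least $p>1/2$. Let $\mu\ge12\|\Delta\|/(2p-1)$ be positive. Then the $n$ sequences \eqref{eq:resum} issued from the standard basis vectors converge to a complete set of eigenvectors.
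\end{corollary}

\begin{proof}
The rows of a unitary matrix have norm one, so distinct eigenvectors have distinct dominant coordinates. Apply Theorem~\ref{thm:imag} to each of them.
\end{proof}

Nothing is assumed about the gaps of $D$, which may vanish. The inverse gaps of \cite{KKSZ} are replaced by $(D_{jj}-D_{kk}+i\mu)^{-1}$.

\subsection{Atoms and molecules}

Let $M$ be the nonrelativistic electronic Hamiltonian of a molecule with fixed nuclei. Let $\be$ be a Hartree--Fock determinant and $D$ the sum of the corresponding Fock operators. The RS series of this partition is the M{\o}ller--Plesset series.

\begin{corollary}
Suppose that the ground state of $M$ is simple and isolated, and that its squared overlap with $\be$ exceeds $1/2$. Then for every sufficiently large level shift, the M{\o}ller--Plesset series converges geometrically to the exact energy and wave function. This holds in any finite basis set in which these hypotheses are met, and also without discretization.
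\end{corollary}

\begin{proof}
The finite-dimensional case is immediate from Theorem~\ref{thm:real}. In the continuum, Coulomb potentials have relative bound zero with respect to the Laplacian \cite{Kato}, the direct and exchange operators are bounded, and the orbitals lie in $H^2$. So $M$ and $D$ have the same operator and form domains, and \eqref{eq:adm} holds with any small $a>0$. Theorem~\ref{thm:real} applies.
\end{proof}

For the same reason, Theorem~\ref{thm:imag} covers the simple excited states of $M$ that have weight above $1/2$ on an eigenvector of $D$.

\subsection{Oscillators and fields}

Let $M=-\nabla^2+V$ on $L^2(\mathbb R^d)$, where $V$ is a real polynomial of degree $2s$ that tends to $+\infty$ at infinity. This class includes multiple wells and $\varphi^4$ theory on a finite lattice. Let $\cN$ be the number operator of a harmonic oscillator and $\be$ its Gaussian ground state. Following \cite{HS}, we take $D=C\cN^s$.

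\begin{corollary}\label{cor:osc}
For every such $V$ and $\cN$, the iteration \eqref{eq:ipt} converges to the ground state of $M$ if first $C$ and then $\mu$ are chosen large enough. If $d=1$ and $V$ is convex, the center and frequency of the oscillator can be chosen so that the shifted RS series converges to the ground state as well.
\end{corollary}

\begin{proof}
The operator $M$ is a polynomial of degree at most $2s$ in the creation and annihilation operators. Hence $M\le C\cN^s+b$ for large $C$ and $b$, and the partition is admissible with $a=0$. The ground state is simple and positive, and it decays faster than every exponential \cite{RS}. By elliptic regularity it is a Schwartz function. So it lies in $\cF$ and has weight $p>0$, and Theorem~\ref{thm:ipt} applies.

If $V$ is convex, the square $f$ of the normalized ground state is a log-concave density \cite{BL}. On the line, a log-concave density of variance $v$ has entropy at least $1+\frac12\log v$ \cite{MNR}. Choose $\be=\sqrt{f_0}$, where $f_0$ is the Gaussian density with the mean and variance of $f$. Jensen's inequality gives
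\[
\log p=2\log\int f\sqrt{f_0/f}\ \ge\ -\int f\log f-\tfrac12\log(2\pi ev)\ \ge\ \tfrac12\log\frac e{2\pi}.
\]
Hence $p>0.65$, and Theorem~\ref{thm:real} applies.
\end{proof}

In particular, the ground state of $-d^2/dx^2+x^2+gx^{2s}$ is the sum of a convergent RS series for every integer $s\ge2$ and every $g>0$. Each term of this series is a finite combination of Hermite functions.

The argument extends to infinitely many degrees of freedom. Let $M=H_0+V$ be the Hamiltonian of the $P(\varphi)_2$ model, with positive mass, a smooth nonnegative spatial cutoff of compact support, and an interaction polynomial of degree $2s$ that is bounded below. We use the following known facts \cite{Rosen,Simon}. The form $V$ is bounded by a multiple of $(\cN+1)^s$, where $\cN$ counts particles. The operator $M$ is bounded below and has a simple ground state, which is not orthogonal to the Fock vacuum $\be$. This ground state lies in the form domains of $H_0$ and of every power of $\cN$. It follows that $D=H_0+C\cN^s$ is admissible for large $C$. For a large enough shift, IPT therefore converges to the interacting vacuum at any given coupling, and the RS series does so whenever the weight exceeds $1/2$.

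\section{Discussion}

We have shown that, for admissible partitions, a level shift removes the restriction of perturbation theory to small perturbations. For the lowest states, a weight above one half guarantees convergence of the RS series, and no smaller weight does. For IPT and the ground state, any positive weight is enough. In both cases the shift changes only the energy denominators and one diagonal term, so each step costs essentially what it did before. The price is a larger number of steps. For bounded $\Delta$ and fixed weight, our bounds give a number of order $1+\|\Delta\|/\gamma$ per digit.

Several questions remain open. The weight typically decreases exponentially with the number of particles, and the shifted series is not size-extensive order by order. It would be valuable to have a local version of the condition $p>1/2$, perhaps for the coupled-cluster equations. When $D$ is of higher order than $M$, as in Corollary~\ref{cor:osc}, we prove convergence but no rate. We have also not shown that relaxation alone, without a shift, explains the observations of \cite{Smerlak}. For interior eigenvalues our method uses a reweighted series, and a stationary iteration with the same range would be preferable. Finally, the factor $p^{-2}$ in Theorem~\ref{thm:ipt} is probably not optimal, and the acceleration methods used in \cite{KKSZ} may well reduce the number of steps.

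\appendix

\section{Additional lemmas}

The first lemma is a vector-valued case of the transfer theorem of Flajolet and Odlyzko \cite{FO}. We include the proof, which uses their contour.

\begin{lemma}\label{lem:transfer}
Let $\rho>1$ and $0<\beta<\pi/2$. Let $F$ be a bounded holomorphic function, with values in a Banach space, on
\[
\{t\ne1:\ |t|<\rho,\ |\arg(1-t)|<\pi/2+\beta\}.
\]
If $F(t)\to F_\star$ as $t\uparrow1$, then the Taylor series of $F$ at the origin converges at $t=1$ to $F_\star$.
\end{lemma}

\begin{proof}
We may assume $F_\star=0$. The functions $u\mapsto F(1-u/k)$ are uniformly bounded and tend to zero for $u>0$. By Vitali's theorem for vector-valued functions \cite{HP}, they tend to zero at every point of the sector $|\arg u|<\pi/2+\beta$. The $k$-th partial sum equals
\[
\frac1{2\pi i}\oint\frac{F(t)\,dt}{(1-t)\,t^{k+1}} .
\]
Fix $\rho'\in(1,\rho)$. As contour we take the arc $|1-t|=1/k$, $|\arg(1-t)|\le\pi/2+\beta/2$, followed by the two rays $\arg(1-t)=\pm(\pi/2+\beta/2)$ up to the circle $|t|=\rho'$, and closed by the long arc of that circle. The long arc contributes $O(\rho'^{-k})$.

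On the rest of the contour we substitute $t=1-u/k$, so that $dt/(1-t)=-du/u$. On the small arc, $|t|^{-k-1}\le8$ for $k\ge2$. On the rays, $|t|\ge1+|u|\sin(\beta/2)/k$, and hence $|t|^{-k-1}\le(1+|u|\sin(\beta/2))^{-1}$. The integrand thus has an integrable majorant independent of $k$, and the integral tends to zero by dominated convergence.
\end{proof}

\begin{lemma}\label{lem:delta}
Under the hypotheses of Theorem~\ref{thm:ipt} and in the notation of its proof,
\[
\sup_{k\ge0}\|WS^k\be\|_\mu\to0\qquad\text{as }\mu\to\infty .
\]
\end{lemma}

\begin{proof}
We have $W=A-(I-\Gamma)$, with
\[
\|AS^k\be\|_\mu^2\le\theta\,(\be,A\be)_\mu=O(1/\mu),\qquad\|(I-\Gamma)\bv\|_\mu^2\le\|\bv\|_\mu^2-\|\bv\|^2 .
\]
It is therefore enough to show that $\|\bv\|_\mu^2-\|\bv\|^2\to0$ for $\bv=S^k\be$, along every sequence of pairs $(\mu,k)$ with $\mu\to\infty$ and $k/\mu\to\tau\in[0,\infty]$.

Let $H\ge0$ be the operator associated with the closure of the form $M-\lambda$ restricted to $\cF$. Its kernel is spanned by $\bz_\star$. For $\bu\in\cH$ and $\by\in\cF$ we have $(\Gamma\bu,\by)_\mu=\langle\bu,\by\rangle$. Hence for $s>0$,
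\[
\bigl(\Gamma\bu,(\mu A+s)^{-1}\Gamma\bu\bigr)_\mu=\sup_{\by\in\cF}\Bigl\{2\re\langle\bu,\by\rangle-H[\by]-s\|\by\|_\mu^2\Bigr\}.
\]
As $\mu\to\infty$ the right side increases to $\langle\bu,(H+s)^{-1}\bu\rangle$, because $\cF$ is a form core for $H$. Also $\|\Gamma\bu\|_\mu^2=\langle\bu,\Gamma\bu\rangle\to\|\bu\|^2$. So the spectral measure of $\mu A$ in $\Gamma\bu$ converges weakly to that of $H$ in $\bu$.

Suppose first that $\tau<\infty$. The functions $(1-x/\mu)^k$ are bounded by one on the spectrum of $\mu A$ and tend to $e^{-\tau x}$ locally uniformly. By polarization and $\Gamma\be=\be$, it follows that $\bv\to e^{-\tau H}\be$ weakly in $\cH$, and that $\|\bv\|_\mu\to\|e^{-\tau H}\be\|$. Weak lower semicontinuity of the norm gives $\liminf\|\bv\|\ge\lim\|\bv\|_\mu$, which proves the claim.

Suppose now that $\tau=\infty$. The norm $\|S^k\be\|_\mu$ is nonincreasing in $k$, so the previous case gives $\limsup\|\bv\|_\mu^2\le\|e^{-\tau'H}\be\|^2$ for every finite $\tau'$. Letting $\tau'\to\infty$, we get $\limsup\|\bv\|_\mu^2\le p$. The projection of $\bv$ on $\ker A$ is $p_\mu\bz_\star$, and its squared norm $p_\mu$ tends to $p$. Hence $\|\bv-p_\mu\bz_\star\|_\mu\to0$, and both $\|\bv\|_\mu^2$ and $\|\bv\|^2$ tend to $p$.
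\end{proof}

\end{document}
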